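# Sharp Torque–Momentum Limits and Sliding Mode Control for Four-Wheel Spacecraft Attitude Maneuver with Pointing Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when a rigid spacecraft with four reaction wheels can be turned to a desired attitude, and held there, without saturating a wheel or pointing its instrument into a forbidden cone. The cones are fixed, have half-angles below 90°, and may overlap in any number. The inertia is known only through eigenvalue bounds. The disturbance is known only through bounds on its torque and on the accumulated momentum, both valid for all time.

For ideal wheels with any three axes independent, an exact limit curve for these two bounds is derived. Suppose that the bounds lie strictly inside the curve and that a safe path joins the initial and final pointing directions. Then a sampled-data Sliding Mode Control (SMC) law with closed-form gains performs the rest-to-rest maneuver to any prescribed accuracy. This requires that sampling and sensing satisfy an explicit inequality and that the wheel speeds start on the proposed allocation law. Strictly outside the curve, a single disturbance defeats every controller once the required accuracy is fine enough.

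For a pyramid of identical wheels, the curve and the allocation law are given in closed form. They show that the torque sphere commonly used for sizing cannot be sustained against all such disturbances.

## 1. Introduction

A spacecraft that carries a sensitive instrument must keep it away from bright bodies while it slews. It must do so with wheels that saturate in both torque and momentum, and with an imperfect model.

Several methods address part of this problem.

- Artificial Potential Field (APF) methods encode the forbidden zones in a feedback law [2]. Recent results give almost global convergence for second-order systems on spheres [3] and fixed-time practical convergence under disturbances [4]. Both assume pairwise disjoint zones, and neither prescribes actuator limits.
- Explicit reference governors enforce torque limits [5, 6]. Convergence is proved in [5] for separated cones and an undisturbed model without wheel momentum.
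- Barrier functions certify pointing and wheel constraints under sampling and disturbances [7]. The guarantee concerns safety rather than arrival.
- Planners combined with tracking laws handle general geometries [8, 9].

The starting point here is the APF/SMC design of Mancini and Ruggiero [1], which gives closed-form gains under pointing, torque and momentum constraints. Its Proposition 1 treats the reference motion when one zone acts at a time. For several zones, its Corollary 1 guarantees a reduced avoidance angle. Its Proposition 2 gives a sufficient torque condition for reaching the boundary layer. That result assumes one active zone, a small inertia error, and a rate bound along the trajectory.

In [1], the wheel cluster is represented by the spheres inscribed in its torque and momentum envelopes, which are studied in [10, 11]. Each sphere describes what the cluster can do at one instant. Wheel torque, however, is the derivative of wheel momentum, and nonlinear allocation is known to let redundant actuators drift along their null space [10, 12]. To the author's knowledge, the pairs of radii that can be guaranteed together have not been determined.

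This paper determines them for four wheels and uses them to replace the sufficient condition of [1] by a sharp one. The contributions are as follows.

1. **Exact actuation limit.** A capacity curve $\mathcal C$ is obtained for any four wheels with any three axes independent. An explicit allocation realizes every pair of radii under the curve (Proposition 3). No wheel history can follow a certain periodic momentum demand above it (Proposition 4). Corollary 1 gives the closed form for the pyramid.
2. **Closed-loop guarantee.** The true trajectory respects every cone at its full angle. The inertia bounds are arbitrary, the rate bound is proved, and sampling and measurement errors are covered by an explicit inequality (Proposition 2).
3. **Solvability.** For one instrument and fixed cones, Theorem 1 decides whether the rest-to-rest problem is solvable, except on the boundary of the capacity region.

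The converse concerns the whole class of disturbances with given torque and momentum bounds on an unbounded horizon. A specific orbit model may be less demanding. The guidance computes one shortest path per maneuver, a step that [1] does not need. Tangent paths [13, 14] and boundary-layer SMC [15] are established tools, and the sliding variable has the form used in [1].

Section 2 collects the preliminaries and Section 3 states the problem. Section 4 contains the design and the proofs. Section 5 evaluates the formulas for the satellite of [1], and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $x^\times y=x\times y$. The angle between unit vectors is $\mathrm{ang}(\cdot,\cdot)$.

A unit quaternion is $q=[\eta,\epsilon^T]^T$, with conjugate $\overline q$ and body-to-inertial rotation matrix $R(q)$. The rotation angle between two attitudes is $\mathrm{dist}(q,q')$. The vector part of $\overline{q'}\otimes q$ has norm $\sin(\mathrm{dist}(q,q')/2)$. The length of an attitude path is the integral of the norm of its angular velocity.

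### 2.2. Lemmas

**Lemma 1** ([16]). *In a smooth Riemannian manifold with smooth boundary, a locally shortest path parametrized by arc length is of class $C^1$.*

**Lemma 2.** *Let $\Phi:\mathbb R^3\to(-\infty,+\infty]$ be concave with $\Phi(0)$ finite. Then there is a vector $p$ such that $\Phi(x)+p^Tx\le\Phi(0)$ for all $x$.*

Indeed, $\Phi(x)+\Phi(-x)\le2\Phi(0)$ shows that $\Phi$ is finite everywhere, and a finite concave function has a supergradient at each point [17, Theorem 23.4].

## 3. Modeling and problem statement

### 3.1. Attitude dynamics and kinematics

The model is that of [1]:

$$
\dot q=\tfrac12\,q\otimes[0,\omega^T]^T,\qquad I\dot\omega=-\omega^\times H+\tau+d,\qquad \dot h=-\tau,\qquad H=I\omega+h. \tag{1}
$$

Here $h$ and $\tau$ are the momentum and torque of the wheel cluster in body axes, and $d$ is the disturbance torque. The inertial momentum $L=R(q)H$ satisfies $\dot L=R(q)d$.

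#### 3.1.1. Assumptions

**(A1)** The inertia $I$ is constant, symmetric and unknown. Its eigenvalues lie in a known interval $[\underline J,\overline J]$ with $\underline J>0$.

**(A2)** The disturbance is specified by $L$, which may be any Lipschitz function on $[0,\infty)$ that matches the initial state and satisfies

$$
\|L\|\le\bar h_d,\qquad \|\dot L\|\le\bar d, \tag{2}
$$

for known positive constants $\bar h_d$ and $\bar d$.

**(A3)** The wheels deliver the commanded torque, and their momenta are known exactly. At the instants $t_k=kT_s$, the controller receives $\hat q_k$ and $\hat\omega_k$ with $\mathrm{dist}(\hat q_k,q(t_k))\le n_q$ and $\|\hat\omega_k-\omega(t_k)\|\le n_\omega$.

### 3.2. Actuation system

The columns of $Z\in\mathbb R^{3\times4}$ are the wheel axes, and any three of them are independent. The wheels satisfy

$$
h=Zh^w,\qquad \dot h^w=-\tau^w,\qquad |h_i^w|\le\bar h_i^w,\qquad |\tau_i^w|\le\bar\tau_i^w, \tag{3}
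$$

with positive limits that may differ from wheel to wheel.

Let $\nu$ span $\ker Z$. All its entries are nonzero, and $h^w=Z^+h+s\nu$ for a unique scalar $s$, where $Z^+$ is the pseudo-inverse. Let $k_i^T$ be the $i$-th row of $Z^+$ divided by $\nu_i$. With $y_i=h_i^w/\nu_i$, the limits in (3) become

$$
y_i=k_i^Th+s,\qquad |y_i|\le b_i:=\frac{\bar h_i^w}{|\nu_i|},\qquad |\dot y_i|\le c_i:=\frac{\bar\tau_i^w}{|\nu_i|}. \tag{4}
$$

The vectors $k_i$ are distinct, because $y$ ranges over all of $\mathbb R^4$ as $(h,s)$ varies.

The linear allocation $s=p^Th$ delivers every torque of norm $u$ exactly when $p$ belongs to the compact convex set

$$
\mathcal P(u)=\{p\in\mathbb R^3:\ u\|k_l+p\|\le c_l,\ l=1,\dots,4\}. \tag{5}
$$

Let $\tau_c$ be the largest $u$ for which $\mathcal P(u)$ is nonempty. The **capacity curve** is

$$
\mathcal C(u)=\min_{1\le i,j\le4}\ \max_{p\in\mathcal P(u)}\ \frac{b_i+b_j}{\|k_i+p\|+\|k_j+p\|},\qquad 0<u\le\tau_c, \tag{6}
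$$

with $\mathcal C(u)=0$ for $u>\tau_c$. A ratio with zero denominator counts as $+\infty$. Each inner problem amounts to a convex program in three variables, and $\mathcal C$ is nonincreasing.

### 3.3. Pointing constraints

The boresight $\hat m$ is fixed in the body. The forbidden directions $\hat n_1,\dots,\hat n_N$ are fixed in inertial space, with half-angles $\underline\theta_j\in(0,\pi/2)$. Put $\theta_j=\mathrm{ang}(R(q)\hat m,\hat n_j)$ and $\theta_*=\min_j\underline\theta_j$, and define on the unit sphere

$$
\mathcal F=\{x:\mathrm{ang}(x,\hat n_j)>\underline\theta_j\ \forall j\},\qquad
\mathcal F_\delta=\{x:\mathrm{ang}(x,\hat n_j)\ge\underline\theta_j+\delta\ \forall j\}.
$$

The margin $\delta>0$ is always taken small enough that $\underline\theta_j+\delta<\pi/2$ for all $j$. The initial and desired boresights $\hat m_0=R(q_0)\hat m$ and $\hat m_d=R(q_d)\hat m$ lie in $\mathcal F$.

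### 3.4. Problem statement

Given a tolerance $\delta$, the objectives are:

- **(P1)** $\theta_j(t)>\underline\theta_j$ for all $j$ and all $t\ge0$;
- **(P2)** the limits in (3) hold for all $t\ge0$;
- **(P3)** $\mathrm{dist}(q(t),q_d)<\delta$ for all $t\ge T$.

Let $\omega_0=0$ and $\|h(0)\|\le\bar h_d$. The rest-to-rest problem is **solvable** if, for every small $\delta>0$, there are a controller, positive numbers $T_s,n_q,n_\omega$ and a time $T$ such that (P1)–(P3) hold for all inertias, disturbances and measurement errors allowed by (A1)–(A3).

The designer may set the initial null-space coordinate $s(0)$. For the pyramid with $h(0)=0$, the design below starts with all wheels at rest.

## 4. Guidance and control strategies

The guidance produces a reference with bounded rate and acceleration. The SMC tracks it with $\|h\|\le\bar H$ and $\|\tau\|\le\bar\tau$. The allocation converts these two bounds into the individual wheel limits.

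### 4.1. Guidance strategy

In place of attractive and repulsive fields, the guidance descends the potential given by the distance to $\hat m_d$ measured inside $\mathcal F_\delta$. On the component of the target, this potential has no other local minimum. The next lemma shows that overlapping zones create no corners in its descent paths.

**Lemma 3.** *If two points are joined by a path of finite length in $\mathcal F_\delta$, a shortest such path $\gamma$ exists. Parametrized by arc length, it is $C^1$ and consists of finitely many arcs of great circles and of the circles $\mathrm{ang}(x,\hat n_j)=\underline\theta_j+\delta$.*

*Proof.* Existence follows from compactness, and $\gamma$ is injective. Discard repeated zones, and call a point singular if it lies on two boundary circles. There are finitely many singular points, and $\gamma$ is $C^1$ elsewhere by Lemma 1.

On each maximal interval where $\gamma$ meets no boundary circle, it is a great-circle arc. Each end of this arc is an endpoint of $\gamma$, a singular point, or a point of tangency with a boundary circle.

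Only finitely many arcs shorter than $\pi$ have such ends. Indeed, a great circle with pole $z$ is tangent to circle $j$ exactly when $z^T\hat n_j=\pm\sin(\underline\theta_j+\delta)$. This leaves finitely many tangents through a given point, and finitely many tangents common to circles $i$ and $j$ unless $\hat n_i=\pm\hat n_j$. In that exceptional case the contact points coincide or are antipodal.

Since $\gamma$ has finite length, it also contains only finitely many such arcs of length at least $\pi$. After cutting at the singular points, each remaining part follows one boundary circle. Thus $\gamma$ has finitely many pieces.

Now let $x$ be a singular point interior to $\gamma$, and let the two adjacent pieces leave $x$ in the unit directions $u_-$ and $u_+$. Use normal coordinates at $x$. Each enlarged zone whose boundary passes through $x$ lies in an open half-plane bounded by its tangent line, and $u_\pm$ lie in the complementary closed half-plane. Hence the segment from $ru_-$ to $ru_+$ lies in $\mathcal F_\delta$ for small $r$.

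The two pieces cross the circle of radius $r$ within an angle $O(r)$ of $ru_\pm$. Each zone meets this circle either not at all or in one arc of angle close to $\pi$. It therefore cannot meet an arc of angle $O(r)$ whose ends lie in $\mathcal F_\delta$.

The two short arcs and the segment give an admissible path of length at most $r\|u_+-u_-\|+O(r^2)$. It replaces a part of $\gamma$ of length at least $2r$. Minimality forces $u_+=-u_-$, so $\gamma$ is $C^1$ at $x$. ∎

Suppose that no two forbidden directions are antipodal, and that the two endpoints are not antipodal. Then $\gamma$ is found by the usual tangent-graph search [14]. The graph has $O(N^2)$ arcs, so testing them against all zones and running Dijkstra's algorithm takes $O(N^3)$ operations.

The reference is built as follows. Let $q_s$ be a starting attitude, and let $\gamma:[0,\ell]\to\mathcal F_\delta$ be a shortest path from $R(q_s)\hat m$ to $\hat m_d$. Define $R_\gamma$ by

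$$
R_\gamma'=(\gamma\times\gamma')^\times R_\gamma,\qquad R_\gamma(0)=R(q_s).
$$

Then $R_\gamma\hat m=\gamma$. Hence $R_\gamma(\ell)\exp(\phi\hat m^\times)=R(q_d)$ for some roll angle $\phi\in[-\pi,\pi]$. With $D=\sqrt{\ell^2+\phi^2}$, set

$$
R(q^*)=R_\gamma\!\left(\frac{\ell\xi}{D}\right)\exp\!\left(\frac{\phi\xi}{D}\hat m^\times\right). \tag{7}
$$

Here $\xi(t)$ moves from $0$ to $D$, rest to rest, with the trapezoidal or triangular speed profile for which $\dot\xi\le v$ and $|\ddot\xi|\le a$. If $D=0$, take $q^*=q_d$. Let $\omega^*$ be the body rate of $q^*$.

**Proposition 1.** *The reference (7) keeps the boresight in $\mathcal F_\delta$ and comes to rest at $q_d$ within the time $D/v+v/a$. Its rate is Lipschitz, with*

$$
\|\omega^*\|\le v,\qquad \|\dot\omega^*\|^2\le a^2+\frac{v^4}{\sin^2\theta_*}. \tag{8}
$$

*Moreover, $D\le\sqrt5\,D'$ for the length $D'$ of any attitude path from $q_s$ to $q_d$ whose boresight stays in $\mathcal F_\delta$.*

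*Proof.* The first sentence follows from the construction. The inertial angular velocity of (7) is $\dot\xi W$, where

$$
W=\frac{\ell\,\gamma\times\gamma'+\phi\,\gamma}{D}
$$

is a unit vector. By Lemma 3, $W$ is continuous and piecewise smooth.

The geodesic curvature $\kappa_g$ of $\gamma$ satisfies $|\kappa_g|\le\cot\theta_*$, and $(\gamma\times\gamma')'=-\kappa_g\gamma'$. Therefore

$$
\frac{dW}{d\xi}=\frac{\ell}{D}\cdot\frac{\phi-\ell\kappa_g}{D}\,\gamma',\qquad
\left\|\frac{dW}{d\xi}\right\|\le\sqrt{1+\kappa_g^2}\le\frac1{\sin\theta_*}.
$$

This vector is orthogonal to $W$, and $\dot\omega^*=R(q^*)^T(\ddot\xi W+\dot\xi^2\,dW/d\xi)$. This gives (8). For $\ell=0$, the vector $W$ is constant and (8) is immediate.

Finally, $\ell\le D'$, since the boresight moves no faster than the attitude. The angle $|\phi|$ is the distance from $R_\gamma(\ell)$ to $R(q_d)$, so $|\phi|\le\ell+\mathrm{dist}(q_s,q_d)\le2D'$. ∎

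### 4.2. Control strategy

Fix any radii $\bar H>\bar h_d$ and $\bar\tau>\bar d$. Define

$$
\bar\omega=\frac{\bar H-\bar h_d}{\overline J},\quad
\bar a=\frac{\bar\tau-\bar d}{\overline J},\quad
g=1-\frac{\bar d}{\bar\tau},\quad
\chi=\sqrt{\overline J/\underline J},\quad
\bar e=\sin\frac\delta2 .
$$

The gains are

$$
\begin{gathered}
\Omega=\min\left\{\bar\omega,\ \frac{\bar\tau-\bar d}{8\bar h_d},\ \sqrt{\frac{2\bar a\sin\theta_*}{5}}\right\},\qquad
\mu=\min\left\{\frac{\Omega}{10},\ \sqrt{\frac{\bar a\bar e}{10}}\right\},\\
v=\Omega-2\mu,\qquad a=\frac{3\bar a}{10},\qquad \lambda=\frac{\mu}{\bar e},\qquad \bar\sigma=\frac{3\mu}{5\chi}.
\end{gathered} \tag{9}
$$

On $[t_k,t_{k+1})$, the torque is held at

$$
\tau_k=-\bar\tau\,\frac{\hat\sigma_k}{\max\{\|\hat\sigma_k\|,\bar\sigma\}}. \tag{10}
$$

The vector $\hat\sigma_k$ is defined in two phases.

*Braking.* Take $\hat\sigma_k=\hat\omega_k$ until the first sample $t_b$ at which $\|\hat\omega_k\|\le\bar\sigma$.

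*Tracking.* At $t_b$, start the reference (7) from the measured attitude $q_s$. From then on, $\hat\sigma_k$ is the value of

$$
\sigma=e_\omega+\lambda e_\epsilon,\qquad e_\omega=\omega-\omega^*,\qquad [e_\eta,e_\epsilon^T]^T=\overline{q^*}\otimes q,
$$

computed from the measurements. The sign of the error quaternion is chosen to make its scalar part nonnegative.

**Proposition 2.** *Assume (A1)–(A3), put $\theta_b=5\|\omega_0\|^2/(8\bar a)$, and suppose that:*

*(i) $\|\omega_0\|\le\bar\omega$, and $\theta_j(0)\ge\underline\theta_j+2\delta+\theta_b$ for all $j$;*

*(ii) some attitude path of finite length $D_0$ joins $q_0$ to $q_d$ with boresight in $\mathcal F_\delta$;*

*(iii) the sampling period and measurement errors satisfy*

$$
\rho:=n_\omega+\frac{\lambda n_q}{2}+T_s\,\frac{2\bar\tau+\chi\bar h_d\|\omega_0\|}{\underline J}\ \le\ \frac35\sqrt g\,\bar\sigma. \tag{11}
$$

*Then the closed loop (1), (10) satisfies $\|\tau\|\le\bar\tau$ and $\|h\|\le\bar H$ at all times. It also satisfies (P1), and (P3) with*

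$$
T=\frac{5\|\omega_0\|}{4\bar a}+\frac{\sqrt5\,(D_0+\theta_b+\delta)}{v}+\frac va. \tag{12}
$$

*Proof.* The torque bound is clear from (10). Condition (11) gives $n_q/2\le\frac9{25}\bar e$, and hence $n_q<\delta$.

*Step 1: effect of sampling and noise.* Suppose that $\|\hat\sigma_k\|\ge\bar\sigma$ and $\|x-\hat\sigma_k\|\le\rho$. The angle between $x$ and $\hat\sigma_k$ is then acute, with sine at most $\frac35\sqrt g$. Since $\sqrt{1-9g/25}\ge1-g/5$ on $[0,1]$, and $\bar\tau g=\overline J\bar a$,

$$
x^T\tau_k\le-\left(\bar d+\tfrac45\overline J\bar a\right)\|x\|. \tag{13}
$$

*Step 2: braking.* Consider the maximal initial subinterval of $[0,t_b)$ on which

$$
\|\omega\|<\chi\|\omega_0\|+\frac{\bar\tau-\bar d}{\bar h_d}.
$$

There, (1) and (2) give $\|I\dot\omega\|\le2\bar\tau+\chi\bar h_d\|\omega_0\|$. Thus $\|\omega(t)-\hat\sigma_k\|\le\rho$ on each sampling interval, and in particular $\omega\ne0$.

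For $E=\frac12\omega^TI\omega$, inequality (13) yields

$$
\dot E=\omega^T(\tau+d)\le-\tfrac45\overline J\bar a\,\|\omega\|. \tag{14}
$$

Hence $E\le\frac12\overline J\|\omega_0\|^2$ and $\|\omega\|\le\chi\|\omega_0\|$. The subinterval is therefore all of $[0,t_b)$.

Since $\|I\omega\|^2\le2\overline JE$, it follows that $\|h\|\le\bar h_d+\overline J\|\omega_0\|\le\bar H$. Integrating (14) bounds the angle travelled by $\theta_b$, so (P1) holds during braking.

Also $\|\omega\|\ge\sqrt{2E/\overline J}$. By (14), the quantity $\sqrt{2E/\overline J}$ decreases at a rate of at least $\frac45\bar a$. Thus $t_b\le5\|\omega_0\|/(4\bar a)$.

Finally, $\mathrm{dist}(q_s,q_0)\le\theta_b+\delta$. By (i), the shortest rotation from $q_s$ to $q_0$ keeps the boresight in $\mathcal F_\delta$. Proposition 1 therefore applies, with $D\le\sqrt5(D_0+\theta_b+\delta)$.

*Step 3: bounds during tracking.* At $t_b$, choose the sign of $q^*$ so that $e_\eta>0$. At that instant,

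$$
\|e_\epsilon\|\le\tfrac9{25}\bar e,\qquad \|\sigma\|\le\bar\sigma+\rho\le\tfrac85\bar\sigma<\mu.
$$

Let $[t_b,t')$ be the maximal interval on which $\|\sigma\|<\mu$ and $\|e_\epsilon\|<\bar e$.

On this interval $e_\eta>\cos(\delta/2)>n_q/2$. The controller thus selects the correct quaternion sign, and its error in $e_\epsilon$ is at most $n_q/2$. Moreover, $\|e_\omega\|\le2\mu$ and $\|\omega\|\le v+2\mu=\Omega$.

The error kinematics are

$$
\dot e_\epsilon=\tfrac12\left(e_\eta e_\omega+e_\epsilon\times e_\omega\right)+e_\epsilon\times\omega^*. \tag{15}
$$

By (9), they give

$$
\lambda\|\dot e_\epsilon\|\le\lambda\mu+\mu v\le\frac{\bar a}{10}+\frac{\bar a}{25}.
$$

Equations (8) and (9) give $\|\dot\omega^*\|\le\bar a/2$. Write

$$
I\dot\sigma=\tau+f,\qquad f=d-\omega^\times H-I\dot\omega^*+\lambda I\dot e_\epsilon.
$$

Using $\|H\|\le\bar h_d$,

$$
\|f\|\le\bar d+\overline J\bar a\left(\tfrac18+\tfrac12+\tfrac1{10}+\tfrac1{25}\right)<\bar d+\tfrac45\overline J\bar a<\bar\tau. \tag{16}
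$$

Consequently $\|\dot\sigma\|\le2\bar\tau/\underline J$, and $\|\sigma(t)-\hat\sigma_k\|\le\rho$ on each sampling interval.

*Step 4: invariance.* Let $V=\sigma^TI\sigma$. If $V>\overline J(\frac85\bar\sigma)^2$, then $\|\sigma\|>\frac85\bar\sigma$, and so $\|\hat\sigma_k\|\ge\bar\sigma$. In that case (13) and (16) give $\dot V=2\sigma^T(\tau+f)\le0$ almost everywhere.

The function $V$ starts at or below this level, so it stays there. It follows that $\|\sigma\|\le\frac85\chi\bar\sigma=\frac{24}{25}\mu$. By (15),

$$
\frac{d}{dt}\|e_\epsilon\|^2=e_\eta\,e_\epsilon^T(\sigma-\lambda e_\epsilon)\le e_\eta\|e_\epsilon\|\left(\tfrac{24}{25}\mu-\lambda\|e_\epsilon\|\right).
$$

Hence $\|e_\epsilon\|\le\frac{24}{25}\bar e$. Both bounds stay strictly inside those defining $t'$, so $t'=\infty$.

Thus $\mathrm{dist}(q,q^*)<\delta$ for all $t\ge t_b$. With Proposition 1, this gives (P1), (P3) and (12). Finally, $\|h\|\le\bar h_d+\overline J\Omega\le\bar H$. ∎

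**Remark 1.** In the spherical actuator model of [1], Proposition 2 asks of the actuators only that $\bar\tau>\bar d$ and $\bar H>\bar h_d$. No gain depends on the number of zones.

The torque condition in Proposition 2 of [1] (arXiv version) is much stronger. In the notation of that paper, the prescribed threshold $\overline{\epsilon_e}$ gives $\psi\overline\omega^2>2\|\overline I^{-1}\|\overline\tau$. With a positive denominator, the condition then requires $\|\overline I\|>2\|I^*\|$. So, with that threshold, it fails whenever the uncertainty does not exceed the nominal inertia in norm.

### 4.3. Allocation strategy

Let $0<\bar\tau\le\tau_c$ and $0<\bar H\le\mathcal C(\bar\tau)$. By (6), for every pair $(i,j)$ one can choose $p_{ij}\in\mathcal P(\bar\tau)$ and a scalar $o_{ij}$ with

$$
\bar H\|k_j+p_{ij}\|-b_j\ \le\ o_{ij}\ \le\ b_i-\bar H\|k_i+p_{ij}\|. \tag{17}
$$

In the manner of the classical Lipschitz extension formulas [18], define

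$$
s(h)=\min_i\max_j\,\big(p_{ij}^Th+o_{ij}\big),\qquad \mathcal A(h)=Z^+h+s(h)\,\nu. \tag{18}
$$

With $h_k=h(t_k)$, the wheel command on $[t_k,t_{k+1})$ is

$$
\tau^w=\frac{\mathcal A(h_k)-\mathcal A(h_k-T_s\tau_k)}{T_s}. \tag{19}
$$

**Proposition 3.** *The command (19) produces the body torque $\tau_k$. If $h^w(0)=\mathcal A(h(0))$, and if $\|\tau_k\|\le\bar\tau$ and $\|h_k\|\le\bar H$ for all $k$, then (P2) holds.*

*Proof.* The first claim follows from $Z\mathcal A(h)=h$. Next,

$$
\frac{\mathcal A_l(h)}{\nu_l}=\min_i\max_j\,\big((k_l+p_{ij})^Th+o_{ij}\big). \tag{20}
$$

Each affine function in (20) has Lipschitz constant at most $c_l/\bar\tau$. Minima and maxima preserve this bound, so $|\tau_l^w|\le\bar\tau_l^w$.

Let $\|h\|\le\bar H$. Taking $i=l$ in (20) and using the right inequality of (17) bounds (20) above by $b_l$. Taking $j=l$ for each $i$ and using the left inequality bounds it below by $-b_l$.

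By induction, $h^w(t_k)=\mathcal A(h_k)$, so the momentum limits hold at the samples. They also hold in between, where $h^w$ is affine in time. ∎

The next result shows that no other use of the null space does better, even with knowledge of the future.

**Proposition 4.** *Suppose that $\bar h_d>\mathcal C(\bar d)$. Then there are $\varrho>0$ and a periodic Lipschitz function $X$ with*

$$
X(0)=0,\qquad \|X\|\le\bar h_d,\qquad \|\dot X\|\le\bar d,
$$

*such that every wheel history satisfying (3) has $\|h(t)-X(t)\|\ge\varrho$ at some time in each period.*

*Proof.* Choose $h'$ with $\mathcal C(\bar d)<h'<\bar h_d$. By (6), there is a pair $(i,j)$ such that

$$
h'\big(\|k_i+p\|+\|k_j+p\|\big)>b_i+b_j\qquad\text{for all }p\in\mathcal P(\bar d). \tag{21}
$$

If $\mathcal P(\bar d)$ is empty, any pair will do.

*Step 1: duality.* Put $r_l=c_l/\bar d$. For $X_0,X_1,v_1,\dots,v_4\in\mathbb R^3$, let

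$$
Q=k_i^TX_0-k_j^TX_1+\sum_{l=1}^4\big(k_l^Tv_l-r_l\|v_l\|\big).
$$

Let $\Phi(x)$ be the supremum of $Q$ subject to

$$
\|X_0\|\le h',\qquad \|X_1\|\le h',\qquad X_0-X_1+\sum_lv_l=x.
$$

The function $\Phi$ is concave and never equals $-\infty$.

Suppose that $\Phi(0)\le b_i+b_j$. Lemma 2 then gives a vector $p$ such that

$$
(k_i+p)^TX_0-(k_j+p)^TX_1+\sum_l\big((k_l+p)^Tv_l-r_l\|v_l\|\big)\le b_i+b_j
$$

for all $v_l$ and all $X_0,X_1$ in the ball of radius $h'$. Scaling the $v_l$ shows that $\|k_l+p\|\le r_l$ for each $l$, that is, $p\in\mathcal P(\bar d)$. Taking $v_l=0$ and maximizing over $X_0,X_1$ contradicts (21).

Hence $\Phi(0)>b_i+b_j$. Fix $X_0,X_1$ in the ball and vectors $v_l$ such that

$$
X_1=X_0+\sum_lv_l,\qquad G:=Q-b_i-b_j>0.
$$

*Step 2: the momentum demand.* In each period, $X$ follows a closed polygon at speed $\bar d$:

1. it moves straight from $0$ to $X_0$;
2. it repeats the four displacements $v_1/M,\dots,v_4/M$ a total of $M$ times, ending at $X_1$;
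3. it returns straight to $0$.

The middle part stays within $\sum_l\|v_l\|/M$ of the segment $[X_0,X_1]$. For a large integer $M$, therefore, $\|X\|\le\bar h_d$.

*Step 3: forced null-space motion.* Let $K=\max_l\|k_l\|$, and let $\varepsilon$ be the maximum of $\|h-X\|$ over one period. At the beginning of the middle part, the momentum limit of wheel $i$ gives

$$
s\le b_i-k_i^TX_0+K\varepsilon .
$$

The displacement $v_l/M$ lasts $\|v_l\|/(M\bar d)$. During it, the torque limit of wheel $l$ gives

$$
\Delta s=\Delta y_l-k_l^T\Delta h\le\frac{r_l\|v_l\|-k_l^Tv_l}{M}+2K\varepsilon .
$$

At the end of the middle part, the momentum limit of wheel $j$ gives

$$
s\ge-b_j-k_j^TX_1-K\varepsilon .
$$

Combining these inequalities over the $4M$ displacements yields $G\le(8M+2)K\varepsilon$. Take $\varrho=G/((8M+2)K)$. ∎

Consider now the pyramid of [1], with identical limits $\bar h^w,\bar\tau^w$ and elevation angle $\beta\in(0,\pi/2)$. Choose the coordinate axes so that the wheels have azimuths 45°, 135°, 225° and 315°, and take $\nu=(1,-1,1,-1)^T$. Put

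$$
w_1=w_2=\frac1{2\sqrt2\cos\beta},\qquad w_3=\frac1{4\sin\beta},\qquad w=\min_mw_m,\qquad \kappa^2=w_1^2+w_2^2+w_3^2.
$$

**Corollary 1.** *For the pyramid, $\tau_c=\bar\tau^w/\kappa$. For $0\le\zeta\le w$, let*

$$
\bar\tau(\zeta)=\frac{\bar\tau^w}{\sqrt{\kappa^2+2w\zeta+\zeta^2}},\qquad
\bar H(\zeta)=\frac{\bar h^w}{\sqrt{\kappa^2-2w\zeta+\zeta^2}}. \tag{22}
$$

*Then $\mathcal C(\bar\tau(\zeta))=\bar H(\zeta)$, and $\mathcal C(u)=\bar H(w)$ for $0<u\le\bar\tau(w)$. For the pair (22), the allocation (18) can be taken as*

$$
s(h)=-w\zeta\;\mathrm{sign}(h_1h_2h_3)\,\min_m\frac{|h_m|}{w_m}, \tag{23}
$$

*where $h_1,h_2,h_3$ here denote the components of $h$.*

*Proof.* Since $ZZ^T=\mathrm{diag}(2\cos^2\beta,\,2\cos^2\beta,\,4\sin^2\beta)$, the $k_i$ are the four vectors $(\varsigma_{i1}w_1,\varsigma_{i2}w_2,\varsigma_{i3}w_3)^T$ whose signs $\varsigma_{im}=\pm1$ have product $+1$.

The half-turns about the coordinate axes permute these vectors, so they preserve the convex set $\mathcal P(u)$. Averaging shows that $\mathcal P(u)$ is nonempty exactly when it contains $0$. This gives $\tau_c$.

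For $i\ne j$, the vectors $k_i$ and $k_j$ agree in exactly one coordinate $m$, and the half-turn about axis $m$ exchanges them. By convexity, the optimum in (6) is attained at a point $p$ of that axis. Write its $m$-th coordinate as $-\varsigma_{im}x$. Then

$$
\|k_i+p\|^2=\|k_j+p\|^2=\kappa^2-2w_mx+x^2,
$$

and the other two squared norms equal $\kappa^2+2w_mx+x^2$. For $u=\bar\tau(\zeta)$, membership in $\mathcal P(u)$ reads

$$
x^2+2w_m|x|\le\zeta^2+2w\zeta.
$$

If $w_m=w$, this says $|x|\le\zeta$. The optimum is $x=\zeta$, and the ratio in (6) is $\bar H(\zeta)$. For any $m$, the value $x=w\zeta/w_m\le\zeta$ is feasible and gives a ratio of at least $\bar H(\zeta)$. For a pair $(i,i)$, use any point already chosen for a pair $(i,j)$. This proves $\mathcal C(\bar\tau(\zeta))=\bar H(\zeta)$.

For $u\le\bar\tau(w)$, the unconstrained optimum $x=w$ is feasible for a pair with $w_m=w$. Together with monotonicity, this gives $\mathcal C(u)=\bar H(w)$.

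With the points just chosen, $o_{ij}=0$ satisfies (17). Then (18) becomes

$$
s(h)=-w\zeta\,\max_i\min_m\frac{\varsigma_{im}h_m}{w_m}.
$$

If $h_1h_2h_3>0$, one sign pattern makes all three terms positive. If $h_1h_2h_3<0$, every pattern has a negative term, and the best makes only the term of least magnitude negative. Both cases give (23), and the case $h_1h_2h_3=0$ follows by continuity. ∎

**Remark 2.** Eliminating $s$ from (4) describes the momentum envelope by $|(k_i-k_j)^Th|\le b_i+b_j$. For the pyramid, the inscribed momentum and torque spheres therefore have radii

$$
\frac{\bar h^w}{\sqrt{\kappa^2-w^2}}\qquad\text{and}\qquad\frac{\bar\tau^w}{\sqrt{\kappa^2-w^2}}.
$$

The first equals $\bar H(w)$. It is attained, at the price of reducing the torque radius to $\bar\tau(w)$. The second exceeds $\tau_c$, so by Proposition 4 no allocation can sustain it, however small the momentum radius. The pseudo-inverse corresponds to $\zeta=0$: it is optimal for sustained torque, but not for momentum.

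### 4.4. Solvability of the constrained maneuver

**Theorem 1.** *Consider the rest-to-rest problem of Section 3.4 under (A1)–(A3), with four wheels as in Section 3.2.*

*(a) Suppose that $\hat m_0$ and $\hat m_d$ lie in the same connected component of $\mathcal F$, and that*

$$
\bar d<\tau_c,\qquad \bar h_d<\mathcal C(\bar d).
$$

*Then the problem is solvable. For every small $\delta$, it is solved by (7), (9), (10) and (19), with suitable radii $\bar H,\bar\tau$, provided that (11) holds and $h^w(0)=\mathcal A(h(0))$.*

*(b) The problem is not solvable if the components differ, if $\bar d>\tau_c$, or if $\bar h_d>\mathcal C(\bar d)$. In the last two cases, there are $\delta_0>0$ and one disturbance satisfying (2) such that no wheel torque history achieves (P2) and (P3) with $\delta\le\delta_0$, for any $T$ and any inertia allowed by (A1).*

*Proof.* (a) For each pair $(i,j)$, take an optimal point of (6) at $u=\bar d$ and move it slightly toward a point of $\mathcal P(\tau_c)$. Its ratio remains above $\bar h_d$, and the four inequalities defining $\mathcal P(\bar d)$ become strict. Hence there is $\bar\tau\in(\bar d,\tau_c]$ with $\bar H:=\mathcal C(\bar\tau)>\bar h_d$.

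The set $\mathcal F$ is open, so $\hat m_0$ and $\hat m_d$ are joined in it by a piecewise smooth path with positive clearance. Lifting this path and adding a roll gives an attitude path of finite length from $q_0$ to $q_d$. Conditions (i) and (ii) of Proposition 2 thus hold for all small $\delta$. Condition (11) holds for sufficiently small positive $T_s,n_q,n_\omega$.

Proposition 2 gives (P1), (P3) and the bounds on $h$ and $\tau$. Proposition 3 then gives (P2).

(b) Under (P1), the boresight never leaves the component of $\hat m_0$. This settles the first case.

In the other two cases $\bar h_d>\mathcal C(\bar d)$, so Proposition 4 provides $X$ and $\varrho$. Let $L$ move straight from $L(0)$ to $0$ at speed $\bar d$, arriving at time $t_0$. Afterwards, set $L(t)=R(q_d)X(t-t_0)$. This disturbance satisfies (2).

Suppose that (P2) and (P3) hold. Then $h$ and $\tau$ are bounded, and by (1) so are $\omega=I^{-1}(H-h)$ and $\dot\omega$. Hence $R=R(q(t))$ satisfies $\|\ddot R\|\le B$, where $B>0$ depends only on the wheel data, $\underline J$, $\bar h_d$ and $\bar d$.

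For $t\ge T$, (P3) gives $\|R-R(q_d)\|\le\delta$. Taylor's formula on $[t,t+u]$ then gives $u\|\dot R(t)\|\le2\delta+Bu^2/2$. Choosing $u=2\sqrt{\delta/B}$ yields

$$
\|\omega(t)\|=\|\dot R(t)\|\le2\sqrt{B\delta}.
$$

Since $h=R^TL-I\omega$, for all $t\ge\max\{T,t_0\}$,

$$
\|h(t)-X(t-t_0)\|\le\bar h_d\,\delta+2\overline J\sqrt{B\delta}.
$$

Choose $\delta_0$ so that the right-hand side is below $\varrho$ for $\delta\le\delta_0$. This contradicts Proposition 4. ∎

## 5. Numerical example

This section evaluates the formulas for the DEMETER data in [1]. The numbers are computed from the formulas, and no simulation is reported.

The wheels have $\beta=35^\circ$, $\bar h^w=0.12$ N m s and $\bar\tau^w=5\cdot10^{-3}$ N m. Thus $w=0.4316$ and $\kappa=0.7500$.

| Design | Torque radius (N m) | Momentum radius (N m s) |
|---|---|---|
| $\zeta=0$ (pseudo-inverse) | $6.67\cdot10^{-3}$ | 0.160 |
| $\zeta=w/2$ | $5.61\cdot10^{-3}$ | 0.185 |
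| $\zeta=w$ | $4.72\cdot10^{-3}$ | 0.196 |
| Inscribed spheres (not sustainable) | $8.15\cdot10^{-3}$ | 0.196 |

Allow each entry of the nominal inertia of [1] to vary by 20%. Gershgorin's theorem gives $\underline J=18$ and $\overline J=50.4$ kg m². Take $\bar d=8.7\cdot10^{-5}$ N m and half-angles of 15°, as in [1]. Choose $\bar h_d=0.1$ N m s, $\delta=0.5^\circ$ and $\zeta=w$. Then (9) gives

$$
\Omega=\bar\omega=1.90\cdot10^{-3}\ \text{rad/s},\quad v=1.52\cdot10^{-3}\ \text{rad/s},\quad \lambda=0.0435\ \text{s}^{-1},\quad \bar\sigma=6.80\cdot10^{-5}\ \text{rad/s}.
$$

The pseudo-inverse would give $\bar\omega=1.19\cdot10^{-3}$ rad/s. The allocation (23) therefore raises the certified rate limit by about 59% with the same wheels.

For a start from rest, consider the 20 Hz control rate of [1], with $n_\omega=10^{-5}$ rad/s and $n_q=10^{-4}$ rad. Then $\rho=3.84\cdot10^{-5}$ rad/s, which is below the limit $4.04\cdot10^{-5}$ rad/s in (11).

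The three forbidden directions of [1] are more than 39° apart, so $\mathcal F_\delta$ is connected. With the wheels initially at rest, the guarantee covers every initial attitude with 1° of clearance and every target with 0.5° of clearance.

## 6. Conclusions

For a four-wheel spacecraft with one instrument and fixed forbidden cones, robust rest-to-rest reorientation is governed by two conditions. The initial and final boresights must be connected by a safe path, and the disturbance bounds must lie under the capacity curve of the wheels. Strictly inside that region, a sampled-data SMC with closed-form gains meets all constraints when sampling and sensing satisfy (11). Strictly outside it, no controller can hold the target to arbitrary accuracy against all admissible disturbances.

The boundary of the region is left undecided. Clusters with more than four wheels, wheel dynamics and moving forbidden zones also remain open.
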